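\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\biboptions{numbers,sort&compress}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\allowdisplaybreaks[4]

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
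\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\hP}{\hat{\mathbf{P}}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Sharp GMRES convergence factor and Chebyshev acceleration of a
parallel-in-time preconditioner for the $\theta$-method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study all-at-once systems from the $\theta$-method, $\theta\in[1/2,1]$, whose
symmetric positive definite spatial matrix is spectrally equivalent, with ratio
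$\kappa$, to a fast diagonalizable matrix. Huang, Fung, Hon and Lin proposed a
parallel-in-time preconditioner for these systems and bounded the condition
number of its two-sided form by $\kappa$. We improve this result in two ways.
First, we prove that two-sided GMRES with their choice of parameter reduces the
residual in $k$ steps by at least the factor
$(1+\sqrt\kappa)^2\cos^k(\pi/(1+\sqrt\kappa))$. For the central difference heat
equation with any nonconstant positive Lipschitz coefficient,
$\cos(\pi/(1+\sqrt\kappa))$ is the exact worst-case convergence factor of both
one-sided and two-sided GMRES, and every other parameter is worse. Second, we
combine $m$ solves of the same type into a preconditioner whose two-sided
condition number is at most $((1+\rho^m)/(1-\rho^m))^2$, where
$\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This equals $\kappa$ for $m=1$ and tends
to $1$ geometrically. The underlying recurrence satisfies exactly the Chebyshev
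error bound of the stationary problem, which is optimal in the worst case among
Krylov-type methods using the same number of products with the spatial matrix.
It needs order $\sqrt\kappa$ steps where GMRES may need order $\kappa$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper concerns iterative solvers for the evolutionary partial differential
equation (PDE)
\begin{equation}\label{pde}
\left\{
\begin{aligned}
&\partial_t u(\boldsymbol{x},t)=\mathcal{L}u(\boldsymbol{x},t)+f(\boldsymbol{x},t),
&&\boldsymbol{x}\in\Omega,\ t\in(0,T],\\
&u(\boldsymbol{x},t)=0,&&\boldsymbol{x}\in\partial\Omega,\\
&u(\boldsymbol{x},0)=\psi(\boldsymbol{x}),&&\boldsymbol{x}\in\Omega,
\end{aligned}
\right.
\end{equation}
where $\Omega\subset\mathbb{R}^d$ is a box. Typical choices of $\mathcal{L}$ are
the diffusion operator $\nabla\cdot(a(\boldsymbol{x})\nabla)$ and a sum of Riesz
fractional derivatives.

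All-at-once methods gather every time level of a discretization of \eqref{pde}
in one linear system. One family of preconditioners for this system alters the
temporal matrix. It includes the block circulant and block $\alpha$-circulant
preconditioners \cite{MPW,LN}, for which Lin, Li and Hon \cite{LLH} recently gave
a general theory of the generalized minimal residual (GMRES) method. These
preconditioners retain the spatial matrix $\bG$, so they call for shifted solves
with $\bG$.

A second family retains the temporal matrix and replaces $\bG$ by a multiple
$\omega\hP$ of a fast diagonalizable matrix, such as the constant coefficient
Laplacian or a $\tau$-matrix. Lin, Ng and Zhi \cite{LNZ} bounded the condition
number of a two-sided preconditioner of this kind for time-fractional equations.
Lin, Dong and Hon \cite{LDH} compared its GMRES residuals with those of the
one-sided version. Huang, Fung, Hon and Lin \cite{HFHL} treated the
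$\theta$-method. If $\sigma(\hP^{-1}\bG)\subset[\check a,\hat a]$, their main
result \cite[Theorem 3.2]{HFHL} states that for
$\omega=\omega_*:=\sqrt{\check a\hat a}$ the two-sided preconditioned matrix has
condition number at most $\kappa:=\hat a/\check a$.

A condition number bound does not by itself give a rate for GMRES. For instance,
a cyclic shift has condition number one, yet GMRES can stagnate on it until the
last step; see also \cite{GPS}. Huang, Hon, Chou and Lei \cite{HHCL} did obtain a
rate, for a symmetric preconditioner, but their constant blows up as the order of
the time derivative tends to one. We know of no earlier determination of the rate
of GMRES for the preconditioner of \cite{HFHL}.

We strengthen \cite[Theorem 3.2]{HFHL} as follows. Throughout,
$\theta\in[1/2,1]$ and
\[
\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\gamma_*:=\cos\frac{\pi}{1+\sqrt\kappa}=\sin\frac{\pi\rho}{2}.
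\]
\begin{itemize}
\item Under the hypotheses of \cite{HFHL}, two-sided GMRES converges with an
explicit factor $\gamma(\omega)$, uniformly in the matrix size. Its only minimum
is $\gamma(\omega_*)=\gamma_*$ (Theorem \ref{thm:two}). Under an extra hypothesis,
which holds for the heat equation with a Lipschitz coefficient, the same factor
governs the relative residual of one-sided GMRES (Theorem \ref{thm:one}).
\item For the central difference heat equation with any nonconstant positive
continuous coefficient, the worst-case relative residual after $k$ steps is at
least $\gamma(\omega)^k$ (Theorem \ref{thm:lower}). No choice of $\omega$ lowers
the worst-case condition number below $\kappa$.
\item Under the hypotheses of \cite{HFHL}, a new preconditioner made of $m$ solves
with varying $\omega$ has two-sided condition number at most
$((1+\rho^m)/(1-\rho^m))^2$ (Theorem \ref{thm:main}). It comes from a three-term
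recurrence that reduces the error, in the norm induced by $\hP$, by the factor
$2\rho^m/(1+\rho^{2m})$. No Krylov-type method in the sense of Section
\ref{sec:opt} has a better worst case (Theorem \ref{thm:opt}).
\end{itemize}

The recurrence has several relatives. Without the time derivative it is the
Chebyshev semi-iteration \cite{GV}. For waveform relaxation, Nevanlinna \cite{Nev}
showed that linear combinations of iterates give only limited acceleration, and
Lubich \cite{Lub} applied Chebyshev acceleration in the Laplace domain. The
Hermitian/skew-Hermitian splitting iteration \cite{BGN} attains the factor $\rho$,
but it solves systems with the symmetric part. The closest method is that of Chen
and Wei \cite{CW}; see also \cite{CLW}. Like ours, it is explicit in the symmetric
term and implicit in the other term, which in \cite{CW} is skew-symmetric, and it
needs order $\sqrt\kappa$ steps. It also covers nonlinear gradients. The bound in
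\cite{CW} for the squared error contracts by
$(1+\kappa^{-1/2})^{-1}\approx1-\kappa^{-1/2}$ per step. For linear problems we
obtain $\rho^2\approx1-4\kappa^{-1/2}$, together with the optimal constant at
every step.

Section \ref{sec:disc} sets up the all-at-once system, and Section \ref{sec:main}
contains the theorems and their proofs. Section \ref{sec:ex} evaluates the bounds
in some examples, and Section \ref{sec:con} concludes. The Appendix checks our
assumptions for the heat equation.

\section{Fully discretized all-at-once system}\label{sec:disc}
Let $\bG\in\mathbb{R}^{N\times N}$ be a symmetric positive definite (SPD)
discretization of $-\mathcal{L}$. Put $\Delta t=T/M$ and $t_j=j\Delta t$. With
$\mathbf{J}$ the $M\times M$ matrix having ones on the first subdiagonal and zeros
elsewhere, define
\[
\bT=\bI_M-\mathbf{J},\qquad
\bH_\theta=\Delta t\,(\theta\bI_M+(1-\theta)\mathbf{J}),\qquad
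\bQ_\theta=\bH_\theta^{-1}\bT .
\]
As in \cite[Section 2]{HFHL}, the $M$ steps of the $\theta$-method are equivalent to
\begin{equation}\label{sys}
\bA\vu=\vf,\qquad \bA=\bG\otimes\bI_M+\bI_N\otimes\bQ_\theta .
\end{equation}

We write $\|\cdot\|$ for the Euclidean and the spectral norm. A matrix $\bE$ is
called \emph{accretive} if $\bE+\bE^*\succeq\mathbf{O}$. In that case, expanding
the squares gives
\begin{equation}\label{acc}
\|(\alpha\bI+\bE)\vz\|\ge\alpha\|\vz\|,\qquad
\|(\alpha\bI+\bE)\vz\|\ge\|(\alpha\bI-\bE)\vz\|\qquad(\alpha>0).
\end{equation}
Since $\bT$ and $\bH_\theta$ commute, for $\vy=\bH_\theta\vw/\Delta t$ we have,
with $w_0=0$,
\begin{equation}\label{yw}
y_j=\theta w_j+(1-\theta)w_{j-1},\qquad
(\bQ_\theta\vy)_j=(w_j-w_{j-1})/\Delta t .
\end{equation}
For real $\vw$ this gives
$2\Delta t\,\vy^\top\bQ_\theta\vy=w_M^2+(2\theta-1)\sum_j(w_j-w_{j-1})^2$. Hence
$\bQ_\theta$ is accretive for $\theta\in[1/2,1]$, which is
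\cite[Lemma 3.4]{HFHL}. Our upper bounds use no other property of $\bQ_\theta$.

By the \emph{heat equation} we mean the following instance of \eqref{sys}. Let
$\Omega=(0,1)^d$, $h=1/(n+1)$ and $N=n^d$. Let $a$ be positive, continuous and
nonconstant on $\overline\Omega$. The matrix $\bD$ maps a grid function, extended
by zero to $\partial\Omega$, to its difference quotients along the grid edges.
With $a_e$ the value of $a$ at the midpoint of the edge $e$, set
\begin{equation}\label{heat}
\bG=\bD^\top\operatorname{diag}(a_e)\bD,\qquad \hP=\bD^\top\bD,\qquad
\check a=\min a,\qquad \hat a=\max a .
\end{equation}

\section{Main results}\label{sec:main}
We work under the hypotheses of \cite{HFHL}, except that $\bG$ need not be Toeplitz.

\begin{assumption}\label{as1}
There are an SPD matrix $\hP$ and constants $\check c>0$ and $0<\check a<\hat a$,
independent of $N$, such that
\begin{itemize}
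\item[\bf(i)] $\lambda_{\min}(\hP)\ge\check c$;
\item[\bf(ii)] $\hP$ is diagonalized by a fast orthogonal transform $\bS$, with
known eigenvalues;
\item[\bf(iii)] $\sigma(\hP^{-1}\bG)\subset[\check a,\hat a]$.
\end{itemize}
\end{assumption}

Part (ii) matters only for the cost. Put $\cP=\hP\otimes\bI_M$ and
$\cQ=\bI_N\otimes\bQ_\theta$. For $\omega>0$, the preconditioner of \cite{HFHL} and
its two factors are
\[
\bP_\omega=\omega\cP+\cQ,\qquad \bP_{r,\omega}=(\omega\cP)^{1/2},\qquad
\bP_{l,\omega}=\bP_\omega\bP_{r,\omega}^{-1}.
\]
Introduce
\[
\bX=(\hP^{-1/2}\bG\hP^{-1/2})\otimes\bI_M,\qquad \bK=\hP^{-1}\otimes\bQ_\theta .
\]
The matrix $\bX$ is symmetric with spectrum in $[\check a,\hat a]$, and $\bK$ is
accretive. In general they do not commute. The two-sided preconditioned matrix is
\begin{equation}\label{B}
\begin{aligned}
\bB_\omega&:=\bP_{l,\omega}^{-1}\bA\bP_{r,\omega}^{-1}
=\cP^{1/2}\bP_\omega^{-1}\bA\cP^{-1/2}\\
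&\phantom{:}=\bI+(\omega\bI+\bK)^{-1}(\bX-\omega\bI).
\end{aligned}
\end{equation}

Let $\vr^k$ be the residuals of unrestarted GMRES for
$\bP_\omega^{-1}\bA\vu=\bP_\omega^{-1}\vf$, started at $\vu^0$. Let $\hat\vr^k$ be
those for $\bB_\omega\hat\vu=\bP_{l,\omega}^{-1}\vf$, started at
$\bP_{r,\omega}\vu^0$. Then $\hat\vr^0=\bP_{r,\omega}\vr^0$, and the minimal
residual property reads
\begin{equation}\label{gmres}
\|\hat\vr^k\|=\min_p\|p(\bB_\omega)\hat\vr^0\|,\qquad
\|\vr^k\|=\min_p\|\bP_{r,\omega}^{-1}p(\bB_\omega)\hat\vr^0\|,
\end{equation}
where $p$ runs over the real polynomials of degree at most $k$ with $p(0)=1$.

\subsection{Convergence of GMRES}
Conformal maps are a standard source of convergence factors \cite{DTT}. The
relevant domain here is
\[
\mathcal{S}_\omega=\{\zeta\in\mathbb{C}:\ (x-\omega)\re\zeta<\omega
\ \text{ for all }x\in[\check a,\hat a]\}.
\]
It is a vertical strip or a half-plane, and it contains $0$ and $-1$. Let
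$\varphi$ be the conformal map of the unit disc onto $\mathcal{S}_\omega$ such that
$\varphi(0)=0$ and $\varphi(\gamma)=-1$ for a number
$\gamma=\gamma(\omega)\in(0,1)$. This map is unique, so by symmetry its Taylor
coefficients $\varphi_j$ are real. Define
\begin{gather*}
\beta=\frac{\max\{|\check a-\omega|,|\hat a-\omega|\}}{\omega},\qquad
\delta=\operatorname{dist}(-1,\partial\mathcal{S}_\omega),\\
C_\omega=|\varphi'(\gamma)|\,(2\beta+\delta^{-1}).
\end{gather*}
All of these depend only on $\check a$, $\hat a$ and $\omega$.

\begin{lemma}\label{lem:geo}
We have $\gamma(\omega)=(\hat a-\omega)/(\hat a+\omega)$ for $\omega\le\check a$,
and $\gamma(\omega)=(\omega-\check a)/(\omega+\check a)$ for $\omega\ge\hat a$.
For $\check a<\omega<\hat a$,
\begin{equation}\label{gamma}
\gamma(\omega)=\frac{\cos\frac\pi2(s+t)}{\cos\frac\pi2(s-t)},\qquad
s=\frac{\omega-\check a}{\hat a-\check a},\quad
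t=\frac{\check a(\hat a-\omega)}{\omega(\hat a-\check a)}.
\end{equation}
The only minimizer of $\gamma$ on $(0,\infty)$ is $\omega_*$. Moreover,
$\gamma(\omega_*)=\gamma_*$ and $C_{\omega_*}\le(1+\sqrt\kappa)^2$.
\end{lemma}
\begin{proof}
Put $\ell_+=\omega/(\hat a-\omega)$ and $\ell_-=\omega/(\omega-\check a)$ whenever
they are positive. If $\omega\le\check a$, then
$\mathcal{S}_\omega=\{\re\zeta<\ell_+\}$ and
$|\varphi^{-1}(\zeta)|=|\zeta/(2\ell_+-\zeta)|$. If $\omega\ge\hat a$, then
$\mathcal{S}_\omega=\{\re\zeta>-\ell_-\}$ and
$|\varphi^{-1}(\zeta)|=|\zeta/(2\ell_-+\zeta)|$. Taking $\zeta=-1$ gives the first
two formulas. Both values are at least $(\kappa-1)/(\kappa+1)$.

In the remaining case $\mathcal{S}_\omega=\{-\ell_-<\re\zeta<\ell_+\}$. With
$\ell=\ell_++\ell_-$, the function $E(\zeta)=\exp(\ii\pi(\ell_+-\zeta)/\ell)$ maps
this strip onto the upper half-plane. We have $E(0)=e^{\ii\pi s}$ and
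$E(-1)=e^{\ii\pi(1-t)}$. Up to a unimodular factor,
\begin{equation}\label{inv}
\varphi^{-1}(\zeta)=\frac{E(\zeta)-e^{\ii\pi s}}{E(\zeta)-e^{-\ii\pi s}}.
\end{equation}
Since
\begin{equation}\label{st}
\frac{s}{1-s}\cdot\frac{t}{1-t}=\frac1\kappa<1,
\end{equation}
we have $s+t<1$, and \eqref{inv} at $\zeta=-1$ gives \eqref{gamma}.

Write $\gamma=(1-\Theta)/(1+\Theta)$ with
$\Theta=\tan\frac{\pi s}2\tan\frac{\pi t}2$. By \eqref{st}, the derivative of
$\log\Theta$ with respect to $\log\frac{s}{1-s}$ is $g(s)-g(t)$, where
\[
g(s)=\frac{\pi s(1-s)}{\sin\pi s}=\Gamma(1+s)\Gamma(2-s).
\]
The function $g$ is strictly log-convex and symmetric about $1/2$, so it increases
strictly with $|s-1/2|$. Because $s+t<1$, the difference $g(s)-g(t)$ has the sign
of $t-s$. Thus $\gamma$ decreases strictly until $s=t$ and then increases strictly.
By \eqref{st} it tends to $(\kappa-1)/(\kappa+1)$ at both ends of
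$(\check a,\hat a)$. The equality $s=t$ holds exactly at $\omega_*$, where
$s=1/(1+\sqrt\kappa)$ and $\gamma=\cos\pi s=\gamma_*$.

At $\omega_*$ we have $\beta=\delta^{-1}=\sqrt\kappa-1$ and $\ell=1/\rho$.
Differentiating \eqref{inv} and using $\sin\pi s\ge2s$, we find
$|\varphi'(\gamma)|=2\ell/(\pi\sin\pi s)\le\ell/(\pi s)$. Therefore
$C_{\omega_*}\le\frac3\pi(1+\sqrt\kappa)^2$.
\end{proof}

The next lemma is the matrix form of Carath\'eodory's coefficient inequality.
Beckermann \cite{Bec} used a related positivity argument to bound Faber
polynomials on a convex set containing the numerical range. We apply positivity to
a matrix pencil, which lets us treat a nonconvex set.

\begin{lemma}\label{lem:car}
Let $\bY$ be real symmetric with spectrum in $[\check a-\omega,\hat a-\omega]$. Then
\[
\bR(v)=(\omega\bI+\bK-\varphi(v)\bY)^{-1}
\]
is analytic for $|v|<1$, and each of its Taylor coefficients has norm at most
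$2/\omega$. Also, $|\varphi_j|\le2/\beta$ for all $j$.
\end{lemma}
\begin{proof}
Let $\bF(v)=\sum_j\bF_jv^j$ be any analytic function on the disc with accretive
values. For $j\ge1$ and $0<r<1$,
\[
r^j\bF_j=\frac1{2\pi}\int_0^{2\pi}e^{-\ii j\phi}(\bF+\bF^*)(re^{\ii\phi})\,d\phi .
\]
The positive semidefinite function $\bF+\bF^*$ has mean $\bF_0+\bF_0^*$ on the
circle. The Cauchy--Schwarz inequality therefore gives
$r^j|\vy^*\bF_j\vx|\le\|\bF_0+\bF_0^*\|$ for unit vectors $\vx,\vy$. Letting
$r\to1$, we get $\|\bF_j\|\le2\|\bF_0\|$.

The Hermitian part of $\omega\bI+\bK-\varphi(v)\bY$ dominates
$\omega\bI-\re\varphi(v)\,\bY$, which is positive definite by the definition of
$\mathcal{S}_\omega$. So $\bR(v)$ exists and is accretive, and
$\|\bR(0)\|\le1/\omega$ by \eqref{acc}. This proves the first claim. For the
second, take $\bF=1-\omega^{-1}(x-\omega)\varphi$ with $x\in\{\check a,\hat a\}$.
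\end{proof}

\begin{lemma}\label{lem:gen}
Let $\bZ$ be a real matrix with $\bI+\bZ$ nonsingular, and write
\[
(\bI-\varphi(v)\bZ)^{-1}\bZ=\sum_{k\ge1}\bZ_kv^{k-1}
\]
near $v=0$. For a system with matrix $\bI+\bZ$, the relative residual
$\varepsilon_k$ of GMRES after $k\ge1$ steps satisfies
\[
\varepsilon_k\le|\varphi'(\gamma)|\,(\|\bZ_k\|+\delta^{-1})\,\gamma^k .
\]
\end{lemma}
\begin{proof}
Expand $z/(1-\varphi(v)z)=\sum_{k\ge1}q_k(z)v^{k-1}$. Since $\varphi(0)=0$, each
$q_k$ is a real polynomial of degree at most $k$, and $\bZ_k=q_k(\bZ)$. We claim that
\begin{equation}\label{eq1}
\varepsilon_k|q_k(-1)|\le\|\bZ_k\|.
\end{equation}
This is trivial if $q_k(-1)=0$. Otherwise it follows from the residual polynomial
$p(\lambda)=q_k(\lambda-1)/q_k(-1)$.

The only pole of $-1/(1+\varphi)$ in the disc is a simple one at $\gamma$. For
$\gamma<r<1$, the residue theorem gives
\[
\frac1{2\pi\ii}\oint_{|v|=r}\frac{-dv}{(1+\varphi(v))v^k}
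=q_k(-1)-\frac1{\varphi'(\gamma)\gamma^k}.
\]
For $\delta'<\delta$, the set $\{v:|1+\varphi(v)|\le\delta'\}$ is a compact subset
of the open disc. Letting $r\to1$ and then $\delta'\to\delta$ shows that the left
side has modulus at most $1/\delta$. Hence
\[
\frac1{|\varphi'(\gamma)|\gamma^k}\le|q_k(-1)|+\frac1\delta .
\]
Multiply by $\varepsilon_k$, and use \eqref{eq1} and $\varepsilon_k\le1$.
\end{proof}

\begin{theorem}\label{thm:two}
Under Assumption \ref{as1}, for all $\omega>0$, $M$, $N$, $\vu^0$ and $k\ge1$,
\[
\|\hat\vr^k\|\le C_\omega\,\gamma(\omega)^k\|\hat\vr^0\|,\qquad
\|\vr^k\|\le\frac{C_\omega}{\omega\check c}\,\gamma(\omega)^k\|\vf-\bA\vu^0\|.
\]
In particular, for $\omega=\sqrt{\check a\hat a}$,
\[
\|\hat\vr^k\|\le(1+\sqrt\kappa)^2
\cos^k\!\Big(\frac{\pi}{1+\sqrt\kappa}\Big)\|\hat\vr^0\|.
\]
\end{theorem}
\begin{proof}
Take $\bY=\bX-\omega\bI$ and $\bZ=\bB_\omega-\bI=(\omega\bI+\bK)^{-1}\bY$. Then
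$(\bI-\varphi\bZ)^{-1}\bZ=\bR\bY$ and $\|\bY\|\le\beta\omega$. Lemma \ref{lem:car}
gives $\|\bZ_k\|\le2\beta$, and Lemma \ref{lem:gen} gives the first bound.

By \eqref{gmres}, $\|\vr^k\|\le(\omega\check c)^{-1/2}\|\hat\vr^k\|$, which is
\cite[Theorem 3.1]{HFHL}. Since $\bP_{l,\omega}=\bP_{r,\omega}(\bI+\bK/\omega)$,
\eqref{acc} gives $\|\hat\vr^0\|\le(\omega\check c)^{-1/2}\|\vf-\bA\vu^0\|$. This
proves the second bound. The last statement follows from Lemma \ref{lem:geo}.
\end{proof}

The stopping test in \cite{HFHL} uses $\|\vr^k\|/\|\vr^0\|$. For this ratio,
Theorem \ref{thm:two} and \eqref{gmres} give the bound
$C_\omega\sqrt{\kappa_2(\hP)}\,\gamma^k$, where $\kappa_2$ denotes the spectral
condition number. This bound depends on the mesh. The following hypothesis removes
the dependence. It holds for the heat equation when $a$ is Lipschitz; see the
Appendix.

\begin{assumption}\label{as2}
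There are a symmetric matrix $\bF$ with spectrum in $[\check a,\hat a]$ and a
constant $L$ independent of $N$ such that $\|\hP^{-1/2}(\bG-\hP\bF)\|\le L$.
\end{assumption}

\begin{theorem}\label{thm:one}
Under Assumptions \ref{as1} and \ref{as2}, for all $\omega>0$, $M$, $N$, $\vu^0$
and $k\ge1$,
\[
\|\vr^k\|\le\Big(C_\omega+\frac{4L|\varphi'(\gamma)|}{\omega\sqrt{\check c}}\,k^2\Big)
\gamma(\omega)^k\|\vr^0\|.
\]
\end{theorem}
\begin{proof}
Put
\begin{gather*}
\mathcal{Y}=(\bG-\omega\hP)\otimes\bI_M,\qquad
\tilde\bY=(\bF-\omega\bI_N)\otimes\bI_M,\\
\bE=\big(\hP^{-1/2}(\bG-\hP\bF)\big)\otimes\bI_M,
\end{gather*}
so that $\mathcal{Y}=\cP\tilde\bY+\cP^{1/2}\bE$. Let $\bR$ and $\tilde\bR$ be the
functions of Lemma \ref{lem:car} for $\bX-\omega\bI$ and $\tilde\bY$, respectively.
The matrix $\bW=(\bP_\omega-\varphi\mathcal{Y})^{-1}$ satisfies
\[
\bW=\cP^{-1/2}\bR\cP^{-1/2},\qquad
\bW^{-1}=\cP\tilde\bR^{-1}-\varphi\cP^{1/2}\bE .
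\]
Multiplying the second identity by $\bW$ on the left and by $\tilde\bR$ on the
right gives $\bW\cP=\tilde\bR+\varphi\cP^{-1/2}\bR\bE\tilde\bR$. For
$\bZ=\bP_\omega^{-1}\bA-\bI=\bP_\omega^{-1}\mathcal{Y}$ we obtain
\[
(\bI-\varphi\bZ)^{-1}\bZ=\bW\mathcal{Y}
=\tilde\bR\tilde\bY+\cP^{-1/2}\bR\bE\,(\bI+\varphi\tilde\bR\tilde\bY).
\]
By Lemma \ref{lem:car}, the Taylor coefficients of $\tilde\bR\tilde\bY$,
$\cP^{-1/2}\bR\bE$ and $\varphi$ are bounded by $2\beta$,
$2L/(\omega\sqrt{\check c})$ and $2/\beta$. Since $\varphi_0=0$, the coefficient of
$v^{k-1}$ in the product of these three series has at most $k(k-1)/2$ nonzero
terms. Hence
\[
\|\bZ_k\|\le2\beta+\frac{2L}{\omega\sqrt{\check c}}\big(1+2k(k-1)\big)
\le2\beta+\frac{4Lk^2}{\omega\sqrt{\check c}},
\]
and Lemma \ref{lem:gen} finishes the proof.
\end{proof}

\subsection{Sharpness for the heat equation}
In this subsection $T$, $\theta$, $\omega$ and the coefficient $a$ in \eqref{heat}
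are fixed, and $\Lambda=4d/h^2\ge\|\hP\|$. For a nonzero real
$\chi\in C_c^\infty(\Omega)$ and small $h$, let $\vg_\chi$ be the grid function
$(-1)^{i_1+\dots+i_d}\chi(i_1h,\dots,i_dh)$, scaled so that
$\vg_\chi^\top\hP\vg_\chi=1$. We use these functions to build approximate
eigenvectors for the points of
\[
\mathcal{C}=\Big\{\frac{x+\ii\xi}{\omega+\ii\xi}:\
x\in\{\check a,\hat a\},\ \xi\in\mathbb{R}\Big\}.
\]
For $\check a<\omega<\hat a$, the closure $\mathcal{C}\cup\{1\}$ consists of two
circles that touch at $1$.

\begin{lemma}\label{lem:quasi}
Let $\lambda=(x+\ii\xi)/(\omega+\ii\xi)\in\mathcal{C}$ and $\epsilon>0$. For each
$h$ and all $M\ge M_0(h,\xi)$ there is a unit vector $\vy\in\mathbb{C}^M$ with the
following property. If $|a-x|<\epsilon$ on the support of a fixed $\chi$, then, as
$h\to0$ and uniformly in $M\ge M_0$,
\[
\Lambda\|\vg_\chi\|^2\to1,\qquad
\big\|(\bB_\omega-\lambda\bI)\big((\hP^{1/2}\vg_\chi)\otimes\vy\big)\big\|
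\le\epsilon/\omega+O(h).
\]
\end{lemma}
\begin{proof}
Let $q=\ii\Lambda\xi$ and $\phi(t)=te^{qt}$, and take $w_j=\phi(t_j)$ in
\eqref{yw}. By convergence of Riemann sums, as $M\to\infty$,
\[
\frac{\|(\bQ_\theta-q\bI)\vy\|}{\|\vy\|}\to
\frac{\|\phi'-q\phi\|_{L^2(0,T)}}{\|\phi\|_{L^2(0,T)}}=\frac{\sqrt3}{T}.
\]
After normalizing $\vy$, we have $\|(\bQ_\theta-q\bI)\vy\|\le2/T$ for large $M$.

Write $\vg=\vg_\chi$. Up to signs and the scaling of $\vg$, the entries of
$(\hP-\Lambda\bI)\vg$ are the values of the discrete Laplacian of $\chi$. Hence
$\|(\hP-\Lambda\bI)\vg\|=O(\|\vg\|)$. It follows that
$1=(\Lambda+O(1))\|\vg\|^2$, so $\Lambda\|\vg\|^2\to1$ and $\|\vg\|=O(h)$. Since
$\|\hP^{-1/2}\bD^\top\|=1$ and $\|\bD\vg\|=1$, for small $h$ we also have
\[
\|\hP^{-1/2}(\bG-x\hP)\vg\|\le\|\operatorname{diag}(a_e-x)\bD\vg\|\le\epsilon .
\]
The relation $x-\lambda\omega=-(1-\lambda)\ii\xi$ gives
\begin{align*}
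(\bA-\lambda\bP_\omega)(\vg\otimes\vy)
={}&(\bG-x\hP)\vg\otimes\vy+(1-\lambda)\,\vg\otimes(\bQ_\theta-q\bI)\vy\\
&+(1-\lambda)\ii\xi\,(\Lambda\bI-\hP)\vg\otimes\vy .
\end{align*}
The last two terms have norm $O(h)$. To conclude, use
\[
(\bB_\omega-\lambda\bI)\cP^{1/2}
=(\omega\bI+\bK)^{-1}\cP^{-1/2}(\bA-\lambda\bP_\omega)
\]
together with \eqref{acc} and $\|\cP^{-1/2}\|\le\check c^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider the heat equation \eqref{heat} with any positive, continuous, nonconstant
coefficient. For every $\omega>0$ and $k\ge1$,
\[
\sup_{M,N,\vu^0}\frac{\|\hat\vr^k\|}{\|\hat\vr^0\|}\ge\gamma(\omega)^k,\qquad
\sup_{M,N,\vu^0}\frac{\|\vr^k\|}{\|\vr^0\|}\ge\gamma(\omega)^k,\qquad
\sup_{M,N}\kappa_2(\bB_\omega)\ge\kappa .
\]
The $k$-th root of the first supremum tends to $\gamma(\omega)$ as $k\to\infty$.
If $a$ is Lipschitz, so does that of the second.
\end{theorem}
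\begin{proof}
Lemma \ref{lem:quasi} with $\xi=0$ gives unit vectors $\vz$ for which
$\|\bB_\omega\vz\|$ is arbitrarily close to $\check a/\omega$, and others for
$\hat a/\omega$, on a common grid. This proves the third inequality. The limit
statements follow from the first two inequalities and Theorems \ref{thm:two} and
\ref{thm:one}. We prove the first two inequalities in three steps.

\emph{Step 1.} The map $\varphi$ is a M\"obius map or is given by \eqref{inv}. So
$\lambda(v)=1+1/\varphi(v)$ extends continuously to the unit circle. Every point
of $\partial\mathcal{S}_\omega$ has the form $(\omega+\ii\xi)/(x-\omega)$ with
$x\in\{\check a,\hat a\}$, so $\lambda$ maps the circle into
$\mathcal{C}\cup\{1\}$. Let $\mu$ be the image under $\lambda$ of the Poisson
measure of the point $\gamma$.

If $\deg p\le k$ and $p(0)=1$, then $v^kp(\lambda(v))$ is analytic in the disc and
continuous on its closure. Its value at $v=\gamma$ is $\gamma^k$. The Poisson
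formula and the Cauchy--Schwarz inequality yield the Bernstein--Walsh type bound
\begin{equation}\label{bw}
\int|p|^2\,d\mu\ge\gamma^{2k}.
\end{equation}
For a measure $\nu$, let
$\boldsymbol\Gamma(\nu)=\big(\re\int\lambda^i\bar\lambda^l\,d\nu\big)_{i,l=0}^k$.
For a positive definite $\boldsymbol\Gamma$, let
$\Phi(\boldsymbol\Gamma)=1/(\boldsymbol\Gamma^{-1})_{00}$. This is the minimum of
$\mathbf{b}^\top\boldsymbol\Gamma\mathbf{b}$ over real $\mathbf{b}$ with $b_0=1$,
and it is continuous in $\boldsymbol\Gamma$. The matrix $\boldsymbol\Gamma(\mu)$ is
positive definite because $\mu$ has infinite support. By \eqref{bw},
$\Phi(\boldsymbol\Gamma(\mu))\ge\gamma^{2k}$.

\emph{Step 2.} Let $\nu=\sum_j\nu_j\delta_{\lambda_j}$ be a finitely supported
probability measure on $\mathcal{C}$, with
$\lambda_j=(x_j+\ii\xi_j)/(\omega+\ii\xi_j)$, and let $\epsilon>0$. Each set
$\{|a-x_j|<\epsilon\}\cap\Omega$ is open and nonempty. We can therefore choose
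functions $\chi_j,\chi_j'$ supported in it so that all the supports are pairwise
disjoint. For small $h$, the corresponding vectors $\vg_j,\vg_j'$ are orthogonal,
and they are orthonormal in the inner product defined by $\hP$.

Take $M$ large enough for all $j$, and let $\vy_j$ be given by Lemma
\ref{lem:quasi}. Choose $\vu^0$ so that
\[
\vr^0=\sum_j\sqrt{\nu_j}\,\big(\vg_j\otimes\re\vy_j+\vg_j'\otimes\im\vy_j\big).
\]
Then $\vz=\cP^{1/2}\vr^0$ is a unit vector proportional to $\hat\vr^0$, and
$\Lambda\|\vr^0\|^2\to1$. The matrix $\bB_\omega$ is real, and
$\|\bB_\omega\|\le1+\beta$ by \eqref{B}. Hence Lemma \ref{lem:quasi} gives, for
$0\le i\le k$,
\[
\bB_\omega^i\vz=\sum_j\sqrt{\nu_j}\,\cP^{1/2}
\big(\vg_j\otimes\re(\lambda_j^i\vy_j)+\vg_j'\otimes\im(\lambda_j^i\vy_j)\big)
+\ve_i ,
\]
where $\limsup_{h\to0}\|\ve_i\|\le C\epsilon$ with $C$ independent of $\epsilon$.
The Gram matrix of the $k+1$ sums on the right is exactly
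$\boldsymbol\Gamma(\nu)$.

\emph{Step 3.} Finitely supported probability measures on $\mathcal{C}$ are weakly
dense among the probability measures on the compact set $\mathcal{C}\cup\{1\}$.
Choose first $\nu$, then $\epsilon$, then $h$ and $M$. In this way we obtain a
sequence of problems along which $\Lambda\|\vr^0\|^2\to1$ and the Gram matrix
$\boldsymbol\Gamma$ of $\vz,\bB_\omega\vz,\dots,\bB_\omega^k\vz$ tends to
$\boldsymbol\Gamma(\mu)$. By \eqref{gmres} and $\|\cP\|\le\Lambda$,
\[
\frac{\|\hat\vr^k\|^2}{\|\hat\vr^0\|^2}=\Phi(\boldsymbol\Gamma),\qquad
\frac{\|\vr^k\|^2}{\|\vr^0\|^2}\ge
\frac{\Phi(\boldsymbol\Gamma)}{\Lambda\|\vr^0\|^2}.
\]
Both right-hand sides tend to $\Phi(\boldsymbol\Gamma(\mu))\ge\gamma^{2k}$.
\end{proof}

Since $\log(1/\gamma_*)\sim\pi^2/(2\kappa)$, for large $\kappa$ GMRES with
$\bP_\omega$ needs at least about $(2\kappa/\pi^2)\log(1/\varepsilon)$ steps in the
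worst case to reach a tolerance $\varepsilon$, whatever $\omega$ is. To do better,
one has to leave the Krylov space of $\bP_\omega^{-1}\bA$.

\subsection{An accelerated preconditioner}
Let $c_0=(\hat a+\check a)/2$ and $c_1=(\hat a-\check a)/2$, and let
$\mathcal{T}_k$ be the Chebyshev polynomial of the first kind. For $k\ge0$, put
\[
\tau_k=\frac{\rho^{-k}+\rho^k}{2}=\mathcal{T}_k\Big(\frac{c_0}{c_1}\Big),\qquad
\eta_k=\frac{\rho^{-k}-\rho^k}{2\omega_*},\qquad
\bN_k^\pm=\tau_k\cP\pm\eta_k\cQ .
\]
For $k\ge1$ we have
\[
\bN_k^+=\eta_k\bP_{\omega_k},\qquad
\omega_k=\omega_*\frac{1+\rho^{2k}}{1-\rho^{2k}} .
\]
The parameters $\omega_k$ decrease from the arithmetic mean $\omega_1=c_0$ towards
the geometric mean $\omega_*$. Given $\vu^0$, define
\begin{equation}\label{iter}
\begin{aligned}
\vu^1&=\vu^0+\bP_{\omega_1}^{-1}(\vf-\bA\vu^0),\\
\vu^{k+1}&=\vu^k+\frac1{\eta_{k+1}}\bP_{\omega_{k+1}}^{-1}
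\Big[\frac{2\tau_k}{c_1}(\vf-\bA\vu^k)+\bN_{k-1}^-(\vu^k-\vu^{k-1})\Big].
\end{aligned}
\end{equation}
Here superscripts count iterations. The essential point is that the momentum term
contains the temporal matrix, with its sign reversed.

For $\vu^0=\mathbf{0}$ the map $\vf\mapsto\vu^m$ is linear. We denote its matrix by
$\bC_m$ and use it as an approximate inverse of $\bA$. The counterpart of \eqref{B}
is
\[
\bB^{(m)}=\cP^{1/2}\bC_m\bA\cP^{-1/2}.
\]
In particular, $\bB^{(1)}=\bB_{c_0}$.

Each step of \eqref{iter} uses one product with $\bG\otimes\bI_M$ and one solve
with some $\bP_\omega$. In the eigenbasis of $\hP$, the matrices $\bN_k^\pm$ are
block diagonal with lower triangular Toeplitz blocks. A step therefore needs one
transform with $\bS\otimes\bI_M$, one with its transpose, and $O(NM\log M)$ further
operations, just like a GMRES step in \cite{HFHL}. It needs no inner products and
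stores a fixed number of vectors.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as1} hold, and let $\ve^m=\vu-\vu^m$ be the error of
\eqref{iter}. For all $M$, $N$ and $m\ge1$,
\begin{equation}\label{err}
\|\cP^{1/2}\ve^m\|^2+\omega_m^{-2}\|\cP^{-1/2}\cQ\ve^m\|^2
\le\Big(\frac{2\rho^m}{1+\rho^{2m}}\Big)^2\|\cP^{1/2}\ve^0\|^2 .
\end{equation}
Consequently, $\bC_m$ is nonsingular and
\begin{equation}\label{cond}
\|\bI-\bB^{(m)}\|\le\frac{2\rho^m}{1+\rho^{2m}},\qquad
\sup_{M,N}\kappa_2(\bB^{(m)})\le\Big(\frac{1+\rho^m}{1-\rho^m}\Big)^2 .
\end{equation}
\end{theorem}
\begin{proof}
From $\rho^{-1}+\rho=2c_0/c_1$ and $\rho^{-1}-\rho=2\omega_*/c_1$ we get
$\tau_{k+1}+\tau_{k-1}=2c_0\tau_k/c_1$ and $\eta_{k+1}-\eta_{k-1}=2\tau_k/c_1$. Thus
\[
\bN_{k+1}^++\bN_{k-1}^-=\frac{2\tau_k}{c_1}(c_0\cP+\cQ),\qquad
\bN_1^+=\frac1{c_1}(c_0\cP+\cQ).
\]
With $\mathcal{G}=\bG\otimes\bI_M$, the errors therefore satisfy
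\begin{align*}
\bN_1^+\ve^1&=\frac1{c_1}(c_0\cP-\mathcal{G})\ve^0,\\
\bN_{k+1}^+\ve^{k+1}&=\frac{2\tau_k}{c_1}(c_0\cP-\mathcal{G})\ve^k
-\bN_{k-1}^-\ve^{k-1}\qquad(k\ge1).
\end{align*}
Put $\hat\ve^k=\cP^{1/2}\ve^k$ and
\[
\bV=\frac{c_0\bI-\bX}{c_1},\qquad
\vx^k=(\tau_k\bI+\eta_k\bK)\hat\ve^k,\qquad
\vy^k=(\tau_k\bI-\eta_k\bK)\hat\ve^k .
\]
Then $\bV$ is symmetric with $\|\bV\|\le1$. Also $\vx^0=\vy^0=\hat\ve^0$, and
$\|\vy^k\|\le\|\vx^k\|$ by \eqref{acc}. Multiplying the error equations by
$\cP^{-1/2}$ gives
\begin{equation}\label{xy}
\vx^1=\bV\vy^0,\qquad \vx^{k+1}=\bV(\vx^k+\vy^k)-\vy^{k-1}\quad(k\ge1).
\end{equation}

Let $\mathbf{U}=(\bI-\bV^2)^{1/2}$, which commutes with $\bV$. Define
$\vz^0=\mathbf{0}$ and $\vz^{k+1}=\bV\vz^k-\mathbf{U}\vy^k$. We claim that
\begin{equation}\label{rot}
\begin{bmatrix}\vx^{k+1}\\ \vz^{k+1}\end{bmatrix}
=\begin{bmatrix}\bV&\mathbf{U}\\-\mathbf{U}&\bV\end{bmatrix}
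\begin{bmatrix}\vy^{k}\\ \vz^{k}\end{bmatrix}\qquad(k\ge0).
\end{equation}
Only the first row needs proof, and it holds for $k=0$. If it holds for $k-1$, then
\begin{align*}
\mathbf{U}\vz^k&=\bV\mathbf{U}\vz^{k-1}-(\bI-\bV^2)\vy^{k-1}\\
&=\bV(\vx^k-\bV\vy^{k-1})-(\bI-\bV^2)\vy^{k-1}=\bV\vx^k-\vy^{k-1}.
\end{align*}
By \eqref{xy}, it then holds for $k$.

The matrix in \eqref{rot} is orthogonal, so
\[
\|\vx^{k+1}\|^2+\|\vz^{k+1}\|^2=\|\vy^k\|^2+\|\vz^k\|^2\le\|\vx^k\|^2+\|\vz^k\|^2 .
\]
Hence $\|\vx^m\|\le\|\hat\ve^0\|$. Since $\bK$ is accretive,
$\|\vx^m\|^2\ge\tau_m^2\|\hat\ve^m\|^2+\eta_m^2\|\bK\hat\ve^m\|^2$. Dividing by
$\tau_m^2$ and using $\bK\hat\ve^m=\cP^{-1/2}\cQ\ve^m$ proves \eqref{err}.

For $\vu^0=\mathbf{0}$ we have $\hat\ve^m=(\bI-\bB^{(m)})\hat\ve^0$, where
$\hat\ve^0=\cP^{1/2}\bA^{-1}\vf$ is arbitrary. So
$\|\bI-\bB^{(m)}\|\le1/\tau_m<1$, and the singular values of $\bB^{(m)}$ lie in
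$[1-1/\tau_m,1+1/\tau_m]$. Finally,
$(\tau_m+1)/(\tau_m-1)=((1+\rho^m)/(1-\rho^m))^2$.
\end{proof}

The matrix in \eqref{rot} is a form of Halmos's unitary dilation \cite{Hal}. Its
powers generate $\mathcal{T}_k(\bV)$, a device familiar from quantum walks
\cite{Sze}. In \eqref{iter} the time derivative enters only as a contraction
between two consecutive rotations, which is why no commutativity is needed.

The condition number bound in \eqref{cond} equals $\kappa$ for $m=1$, the value in
\cite[Theorem 3.2]{HFHL}. It equals $(\kappa+1)^2/(4\kappa)$ for $m=2$. Since
$\rho\le e^{-2/\sqrt\kappa}$, it is below $2$ for $m\ge\sqrt\kappa$. The first
bound in \eqref{cond} also shows that GMRES for $\bB^{(m)}$, with or without
restarts, has relative residual at most $\tau_m^{-j}$ after $j$ steps.

Used on its own, \eqref{iter} reduces $\|\cP^{1/2}\ve^k\|$ by a factor
$\varepsilon$ within $\lceil\frac12\sqrt\kappa\log(2/\varepsilon)\rceil$ steps. The
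relative error in this norm and the relative two-sided residual for $\omega_*$
differ by at most the factor $\kappa_2(\bB_{\omega_*})\le\kappa$. Thus this count
can be compared directly with Theorem \ref{thm:lower}.

\subsection{Optimality}\label{sec:opt}
Let $\mathfrak{C}$ be the algebra generated by $\cP$ and all matrices
$\bI_N\otimes\bE$ with $\bE\in\mathbb{R}^{M\times M}$. It contains $\bN_k^\pm$ and
every $\bP_\omega^{-1}$. Define $\mathcal{V}_0=\{\mathbf{0}\}$ and
\[
\mathcal{V}_{k+1}=\operatorname{span}\{\bC(\vf-\bA\vv):\
\bC\in\mathfrak{C},\ \vv\in\vu^0+\mathcal{V}_k\}.
\]
We call a method \emph{Krylov-type} if its $k$-th iterate lies in
$\vu^0+\mathcal{V}_k$. Such a method may use any operations with $\hP$ and any
operations in time, chosen adaptively. Only the number of successive products with
$\bG$ is limited. The class contains \eqref{iter}, GMRES with $\bP_\omega$, and
flexible GMRES with varying $\omega$. The next proof adapts Greenbaum's worst case
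for the conjugate gradient method \cite{Gre}.

\begin{theorem}\label{thm:opt}
Fix $\check a<\hat a$, $\check c$, $T$, $\theta$, $M$ and $m\ge1$. For every
$\epsilon>0$ there are an SPD Toeplitz matrix $\bG$, a matrix $\hP$ satisfying
Assumption \ref{as1}, and an initial guess $\vu^0\ne\vu$ such that
\[
\|\cP^{1/2}(\vu-\vv)\|\ge
\Big(\frac{2\rho^m}{1+\rho^{2m}}-\epsilon\Big)\|\cP^{1/2}(\vu-\vu^0)\|
\]
for all $\vv\in\vu^0+\mathcal{V}_m$. Moreover, the two bounds in \eqref{cond} for
$\bB^{(m)}$ are approached arbitrarily closely by such pairs $(\bG,\hP)$.
\end{theorem}
\begin{proof}
Let $N=2m$, and let $\boldsymbol\Pi$ be the cyclic shift of order $N$. For
$\alpha\ge\check c$, put
\[
\hP=\alpha\bI_N,\qquad
\bG=\alpha\Big(c_0\bI_N-\frac{c_1}2(\boldsymbol\Pi+\boldsymbol\Pi^\top)\Big).
\]
The distinct eigenvalues of $\bG/\alpha$ are $x_j=c_0-c_1\cos(j\pi/m)$,
$0\le j\le m$. Let $\vw_j$ be corresponding real unit eigenvectors. The last
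coordinate vector $\mathbf{b}$ of $\mathbb{R}^M$ satisfies
$\bQ_\theta\mathbf{b}=q\mathbf{b}$ with $q=1/(\theta\Delta t)$.

Let $l_j$ be the value at $-q/\alpha$ of the $j$-th Lagrange basis polynomial for
the nodes $x_0,\dots,x_m$. Its sign is $(-1)^j$. Interpolating
$\mathcal{T}_m((c_0-x)/c_1)$, which equals $(-1)^j$ at $x_j$, gives
\[
\tau:=\sum_j|l_j|=\mathcal{T}_m\big((c_0+q/\alpha)/c_1\big).
\]
Take the unit vector $\vg=\sum_j(|l_j|/\tau)^{1/2}\vw_j$, and choose $\vu^0$ with
$\vu-\vu^0=\vg\otimes\mathbf{b}$. Then
$\vf-\bA\vu^0=(\bG+q\bI)\vg\otimes\mathbf{b}$. Because $\hP$ is a multiple of the
identity, induction on $k$ shows that
\[
\mathcal{V}_k\subset\operatorname{span}\{\bG^i(\bG+q\bI)\vg:\ 0\le i<k\}
\otimes\mathbb{R}^M .
\]
So for $\vv\in\vu^0+\mathcal{V}_m$, the last time level of $\vu-\vv$ is
$p(\bG/\alpha)\vg$ for a polynomial $p$ with $\deg p\le m$ and $p(-q/\alpha)=1$.
By the Cauchy--Schwarz inequality,
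\[
1=\sum_jl_jp(x_j)\le\tau^{1/2}\Big(\sum_j|l_j|\,p(x_j)^2\Big)^{1/2}
=\tau\|p(\bG/\alpha)\vg\|\le\tau\|\vu-\vv\|.
\]
As $\alpha\to\infty$ we have $\tau\to\tau_m$, which proves the first claim.

In the same limit $\bK\to\mathbf{O}$, so \eqref{xy} gives
$\bB^{(m)}\to\bI-\mathcal{T}_m(\bV)/\tau_m$. This matrix is symmetric, and its
extreme eigenvalues are $1\pm1/\tau_m$. This proves the second claim.
\end{proof}

\section{Examples}\label{sec:ex}
We report no numerical experiments. The values in this section are obtained from
the formulas above.

For Riesz derivatives, Assumption \ref{as1} holds with
$[\check a,\hat a]=[1/2,3/2]$ for the $\tau$-preconditioners of low-order schemes,
and with $[3/8,2]$ for a fourth-order scheme; see \cite[Section 3 and
Appendix]{HFHL} and the references there. Table \ref{tab} lists these two cases and
a heat equation of contrast $100$.

\begin{table}[ht]
\centering
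\caption{Condition number bounds and convergence factors per step, rounded.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
&\multicolumn{3}{c}{Condition number bound}&\multicolumn{2}{c}{Factor}\\
\cmidrule(r){2-4}\cmidrule(r){5-6}
Problem&\cite{HFHL}&$m=2$&$m=3$&GMRES&\eqref{iter}\\
\midrule
Riesz, low order&$3$&$1.33$&$1.08$&$0.409$&$0.268$\\
Riesz, fourth order&$5.33$&$1.88$&$1.28$&$0.582$&$0.396$\\
Heat, $\kappa=100$&$100$&$25.5$&$11.7$&$0.959$&$0.818$\\
\bottomrule
\end{tabular}
\end{table}

In the first two rows the GMRES factor is only an upper bound, since Theorem
\ref{thm:lower} concerns the heat equation. In the last row it is exact. There,
GMRES with any $\bP_\omega$ needs at least $446$ steps in the worst case to reduce
the residual by $10^{-8}$, while \eqref{iter} always reduces
$\|\cP^{1/2}\ve^k\|$ by this factor within $96$ steps. For $\kappa=10^4$ the
corresponding numbers are more than $38\,000$ and at most $956$.

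\section{Conclusions}\label{sec:con}
We replaced the condition number estimate of \cite{HFHL} by an explicit GMRES
convergence factor. For the heat equation with a Lipschitz coefficient this factor
is exact in the worst case for both forms of the preconditioned system, and it
forces an iteration count proportional to $\kappa$. A three-term recurrence built
from the same solves reduces the count to order $\sqrt\kappa$. It attains the best
worst-case error bound among Krylov-type methods, and $m$ of its steps lower the
condition number bound from $\kappa$ to $((1+\rho^m)/(1-\rho^m))^2$.

All results assume exact arithmetic, and the recurrence requires the bounds
$\check a$ and $\hat a$. We have not verified Assumption \ref{as2} for Riesz
derivatives. For them, our bound on the relative one-sided residual with
$\bP_\omega$ still contains the factor $\sqrt{\kappa_2(\hP)}$.

\begin{thebibliography}{99}

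\bibitem{BGN} Z.-Z. Bai, G. H. Golub, M. K. Ng, Hermitian and skew-Hermitian
splitting methods for non-Hermitian positive definite linear systems, SIAM J.
Matrix Anal. Appl. 24 (2003).

\bibitem{Bec} B. Beckermann, Image num\'erique, GMRES et polyn\^omes de Faber,
C. R. Math. Acad. Sci. Paris 340 (2005).

\bibitem{CLW} L. Chen, H. Luo, J. Wei, Accelerated gradient methods through
variable and operator splitting, arXiv:2505.04065.

\bibitem{CW} L. Chen, J. Wei, Accelerated gradient and skew-symmetric splitting
methods for a class of monotone operator equations, arXiv:2303.09009.

\bibitem{DTT} T. A. Driscoll, K.-C. Toh, L. N. Trefethen, From potential theory to
matrix iterations in six steps, SIAM Rev. 40 (1998).

\bibitem{GV} G. H. Golub, R. S. Varga, Chebyshev semi-iterative methods, successive
overrelaxation iterative methods, and second order Richardson iterative methods,
Numer. Math. 3 (1961).

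\bibitem{Gre} A. Greenbaum, Comparison of splittings used with the conjugate
gradient algorithm, Numer. Math. 33 (1979).

\bibitem{GPS} A. Greenbaum, V. Pt\'ak, Z. Strako\v{s}, Any nonincreasing
convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996).

\bibitem{Hal} P. R. Halmos, Normal dilations and extensions of operators, Summa
Brasil. Math. 2 (1950).

\bibitem{HFHL} Y.-Y. Huang, P. Y. Fung, S. Y. Hon, X.-L. Lin, An efficient
preconditioner for evolutionary partial differential equations with
$\theta$-method in time discretization, arXiv:2408.03535.

\bibitem{HHCL} Y.-Y. Huang, S. Y. Hon, L.-K. Chou, S.-L. Lei, Optimal
preconditioners for nonsymmetric multilevel Toeplitz systems with application to
solving non-local evolutionary partial differential equations, arXiv:2409.15770.

\bibitem{LDH} X.-L. Lin, J. Dong, S. Hon, A single-sided all-at-once
preconditioning for linear system from a non-local evolutionary equation with
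weakly singular kernels, arXiv:2404.13974.

\bibitem{LLH} X.-L. Lin, C. Li, S. Y. Hon, On the GMRES convergence theory of block
$\alpha$-circulant preconditioners for ParaDiag solvers with applications to
evolutionary PDEs, arXiv:2612.23872.

\bibitem{LN} X.-L. Lin, M. K. Ng, An all-at-once preconditioner for evolutionary
partial differential equations, arXiv:2002.01108.

\bibitem{LNZ} X.-L. Lin, M. K. Ng, Y. Zhi, A parallel-in-time two-sided
preconditioning for all-at-once system from a non-local evolutionary equation with
weakly singular kernel, arXiv:2102.00363.

\bibitem{Lub} C. Lubich, Chebyshev acceleration of Picard--Lindel\"of iteration,
BIT 32 (1992).

\bibitem{MPW} E. McDonald, J. Pestana, A. Wathen, Preconditioning and iterative
solution of all-at-once systems for evolutionary partial differential equations,
SIAM J. Sci. Comput. 40 (2018).

\bibitem{Nev} O. Nevanlinna, Linear acceleration of Picard--Lindel\"of iteration,
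Numer. Math. 57 (1990).

\bibitem{Sze} M. Szegedy, Quantum speed-up of Markov chain based algorithms, in:
Proc. 45th IEEE Symposium on Foundations of Computer Science, 2004.

\end{thebibliography}

\section*{Appendix}
We check the two assumptions for the heat equation \eqref{heat}.

The matrix $\hP$ is the standard discrete Laplacian. It is diagonalized by the
$d$-dimensional sine transform, and its eigenvalues are
$4h^{-2}\sum_{l=1}^d\sin^2(j_l\pi h/2)$ with $1\le j_l\le n$. They lie in
$[4d,4d/h^2]$. The bounds $\check a\le a_e\le\hat a$ give
$\check a\hP\preceq\bG\preceq\hat a\hP$. So Assumption \ref{as1} holds with
$\check c=4d$.

Suppose now that $a$ has Lipschitz constant $L_a$. Let $\bF=\operatorname{diag}(a_i)$,
where $a_i$ is the value of $a$ at the interior node $i$. Write $j\sim i$ for the
$2d$ neighbours of $i$, and $a_{ij}$ for the value of $a$ at the midpoint of the
edge joining $i$ and $j$. For a grid function $\vv$ that vanishes on the boundary,
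\[
((\bG-\bF\hP)\vv)_i=h^{-2}\sum_{j\sim i}(a_{ij}-a_i)(v_i-v_j),\qquad
|a_{ij}-a_i|\le L_ah/2 .
\]
Each edge has at most two interior endpoints, so the Cauchy--Schwarz inequality
gives
\[
\|(\bG-\bF\hP)\vv\|^2\le\frac{L_a^2}4\cdot2d\sum_i\sum_{j\sim i}
\frac{(v_i-v_j)^2}{h^2}\le dL_a^2\,\vv^\top\hP\vv .
\]
Thus $\|(\bG-\bF\hP)\hP^{-1/2}\|\le\sqrt d\,L_a$. Taking transposes gives
Assumption \ref{as2} with $L=\sqrt d\,L_a$.

\end{document}
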